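# Nonparametric Hawkes Processes: Bursts and Sharp Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the generalization error of the Hawkes log-likelihood concentrates. Yang, Etesami, He and Kiyavash state a bound $\exp(-c\epsilon^2T)$ under a bounded increment assumption. We show that, without this assumption, a bound exponential in $T$ holds if and only if the dimension being fitted receives no excitation. If a feedback loop leads to that dimension, an error of size $\epsilon$ has probability $\exp(-(\theta+o(1))\epsilon T/\log T)$. The constant is explicit, and equals $\rho-1-\log\rho$ for a univariate process with branching ratio $\rho$. Without such a loop, $\theta$ is replaced by an iterated logarithm of $T$, whose order is set by the longest incoming path. We also find the exact exponent for every bounded $\epsilon\gg T^{-1/2}$, and its dependence on a growing bound for the increments. The upper bounds are uniform over nonparametric classes, the lower bounds hold even for a single candidate, and the true triggering functions need no regularity beyond integrability.

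## 1 Introduction

In a multivariate Hawkes process (MHP), each event raises the rate of later events, possibly of other types. Since Hawkes (1971), the model has been fitted to earthquakes, spike trains, order books and crime records. We observe on $(0,T]$ a $p$-dimensional MHP with empty initial history and intensities

$$\lambda_i^*(t)=\mu_i^*+\sum_{j=1}^p\ \sum_{\tau\in N_j,\ \tau<t}f^*_{i,j}(t-\tau).\tag{1}$$

Many nonparametric estimators select the triggering functions by minimizing a negative log-likelihood. Their reliability depends on how often this loss is far from its expectation.

### 1.1 Motivations

Yang et al. (2018) estimate the triggering functions in a reproducing kernel Hilbert space (RKHS), using a discretized and truncated likelihood. Their Section 5.2 considers the deviation of this loss from its conditional mean given the number of events. It states that a deviation of $\epsilon$ per unit time has probability at most $2\exp(-c\epsilon^2T)$, and gives a uniform version over a ball of the Gaussian RKHS. This leaves two questions.

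Firstly, the statement assumes that no unit interval contains more than a fixed number $\kappa$ of events. Under (1), the probability of this tends to zero, because the process contains a homogeneous Poisson process. What bound holds for the MHP itself?

Secondly, one can make the assumption likely by letting $\kappa$ grow with $T$, but the stated constant $c$ then has order $\kappa^{-9}$. What is the best dependence on $\kappa$?

### 1.2 Related Works

The closest results fall into three groups.

**Concentration for MHPs.** Reynaud-Bouret and Roy (2007) and Costa et al. (2020) prove exponential inequalities for bounded functionals of a finite window. Hansen et al. (2015) and Davis and Kresin (2026) treat functionals of polynomial growth under compact memory, and derive guarantees with polynomially small failure probabilities. We know of no earlier matching upper and lower tail bounds for the log-likelihood.

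**Deviations of counts.** The number of events has large deviations at speed $T$ (Bordenave and Torrisi, 2007; Gao and Zhu, 2021). Its moderate deviations are Gaussian throughout the range between $\sqrt T$ and $T$ (Zhu, 2013; see Wang and Zhu, 2026, for nonlinear processes). We show that both properties fail for the log-likelihood. The constant $\rho-1-\log\rho$ is the classical tail exponent of the cluster size, and Leblanc (2025) studies the multitype tails. We claim no novelty for these cluster exponents.

**Sums without exponential moments.** For independent variables, the competition between a Gaussian fluctuation and a few large terms goes back to Nagaev (1969). See Brosset et al. (2020) for the transition and Klein et al. (2020) for truncated variables. Our proof follows this picture. It also borrows the use of covariance identities for concentration (Houdré and Privault, 2002) and the domination of a tilted point process by a Poisson process (Georgii and Küneth, 1997).

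### 1.3 Challenges and Our Contributions

There are three obstacles to a sharp bound. (i) The terms of the loss may have arbitrarily slowly decaying dependence. (ii) One event can change the loss by an unbounded amount. (iii) Separating ordinary fluctuations from bursts by Hölder's inequality loses the leading constant.

For (i), we work on the Poisson space of clusters. For (ii), we split the loss into a part with bounded differences and a remainder supported on crowded intervals. For (iii), we use a correlation inequality. An explicit burst then gives the matching lower bound.

Let $d$ be the length of the longest walk in the excitation graph that ends at the dimension being fitted. For fixed $\epsilon>0$, we obtain the following classification.

| Depth | $-\log\mathbb P(\text{generalization error}\ge\epsilon)$ |
|---|---|
| $d=0$ | at least $c_\epsilon T$ |
| $d=1$ | $\sim\epsilon T\log\log T/\log T$ |
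| $d=2$ | $\sim\epsilon T\log\log\log T/\log T$ |
| any $1\le d<\infty$ | $\sim\epsilon T\log_{(d+1)}T/\log T$ |
| $d=\infty$ | $\sim\theta\,\epsilon T/\log T$ |

For $d\ge1$ and an increment bound $\log T\ll\kappa\le T$, one replaces $T$ by $\kappa$ inside the logarithms. Conditioning on a typical number of events leaves these exponents unchanged.

### 1.4 Organization of This Paper

Section 2 collects the tools we cite, and Section 3 formulates the problem. Section 4 constructs the burst. Section 5 states the generalization bounds, and Section 6 discusses their scope. The main proofs are in the Appendix.

### 1.5 Notations

We write $N_j$ for the events of type $j$ and $N$ for all events. The number of events in a set $I$ is $N(I)$, and $N(T)=N((0,T])$. The $k$-fold iterates of $\log$ and $\exp$ are $\log_{(k)}$ and $\exp_{(k)}$. We put $\bar F=F-\mathbb EF$. Limits are taken as $T\to\infty$, and $a\sim b$ means $a/b\to1$. Positive constants $c,C$ may change between lines and never depend on $T$.

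## 2 Preliminaries

### 2.1 Cluster Representation

Let $A_{i,j}=\int_0^\infty f^*_{i,j}$, and suppose that $A$ has spectral radius below one. The MHP can be built as follows (Hawkes and Oakes, 1974). Immigrants of type $j$ arrive on $(0,T]$ at rate $\mu_j^*$. A type $j$ event at $\tau$ has type $l$ children according to a Poisson process of rate $f^*_{l,j}(\cdot-\tau)$.

An immigrant and its descendants form a finite cluster $\gamma$ with $|\gamma|$ events, of which $|\gamma|_i$ have type $i$. Write $\mathbb E_j$ for expectation over a cluster with a type $j$ immigrant. The clusters form a Poisson process $\eta$ with a finite intensity measure $\nu$.

If $g\ge0$, and $\phi\ge0$ depends only on the type counts, integrating over the immigration time gives

$$\int\phi(\gamma)\sum_{\tau\in\gamma}g(\tau)\,\nu(d\gamma)\le\|g\|_1\sum_j\mu_j^*\,\mathbb E_j[|\gamma|\phi(\gamma)].\tag{2}$$

### 2.2 Poisson Functionals and Changes of Measure

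Let $D_\gamma F$ be the change in $F$ when the cluster $\gamma$ is added. Define $D_xF$ in the same way for a single event $x$. Call $F$ increasing if $D_\gamma F\ge0$ for all $\gamma$.

Given $\eta$, draw $u$ uniformly from $[0,1]$, keep each cluster with probability $u$, and add an independent Poisson process of intensity $(1-u)\nu$. Let $\Pi F(\eta)$ be the mean of $F$ over the result. Then $|\Pi F|\le\sup|F|$ and $|D_\gamma\Pi F|\le\sup|D_\gamma F|$.

We use three facts from Last and Penrose (2017, Chapters 18 and 20), valid for any finite intensity measure.

- **Poincaré inequality.** If $F$ is square integrable, then $\operatorname{Var}F\le\int\mathbb E(D_\gamma F)^2\,\nu(d\gamma)$.
- **Harris–FKG inequality.** Bounded increasing functionals have nonnegative covariance.
- **Covariance identity.** For bounded $F$ and $F'$,

$$\operatorname{Cov}(F,F')=\mathbb E\int D_\gamma F\ \Pi D_\gamma F'\ \nu(d\gamma).\tag{3}$$

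For probability measures $P,Q$ and an event $E$, data processing gives

$$\log P(E)\ge-\frac{\mathrm{KL}(Q\|P)+\log2}{Q(E)}.\tag{4}$$

Let $\varphi(x,y)=x\log(x/y)-x+y$, with $\varphi(0,y)=y$ and $\varphi(x,0)=\infty$ for $x>0$. This function is nonnegative, lower semicontinuous and homogeneous of degree one. It vanishes only when $x=y$. By the likelihood formula for point processes (Daley and Vere-Jones, 2003, Chapter 7), the divergence of independent Poisson processes of rates $q_j$ from (1), on $(0,\Delta]$, is

$$\sum_j\int_0^\Delta\mathbb E_Q\,\varphi(q_j,\lambda_j^*(t))\,dt,\tag{5}$$

where $Q$ is the Poisson law.

## 3 Problem Formulation

**Assumption 1.** The base intensities $\mu_j^*$ are positive, the $f^*_{l,j}$ are nonnegative and integrable, and $A$ has spectral radius below one.

Fix a dimension $i$. A candidate $h=(\mu,f_1,\dots,f_p)$ defines

$$\lambda^h(t)=\mu+\sum_j\sum_{\tau\in N_j,\ \tau<t}f_j(t-\tau).$$

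Fix $\delta\in(0,1]$ and summable weights $w_l\in[0,1]$, $l\ge0$, with $w_0=1$. Let $\|h\|$ be the least $b$ such that $|\mu|\le b$ and $|f_j(u)|\le bw_l$ for all $j$, $l$ and $u>0$ with $|u-l\delta|<\delta$.

**Assumption 2.** The class $\mathcal F$ of candidates satisfies the following.

1. It is convex and bounded in $\|\cdot\|$, and its members have $\mu\ge\mu_{\min}>0$ and $f_j\ge0$.
2. Its covering numbers in $\|\cdot\|$ satisfy $\int_0^1\log\mathcal N(u)\,du<\infty$.
3. It contains some $h^\circ$ with a component $f^\circ_{j^\circ}$ bounded away from zero on an interval $(z_1,z_2)$.

The class need not contain the truth.

**Example 1.** Assumption 2 holds for the class of Yang et al. (2018). There $\mu\in[\mu_{\min},\mu_{\max}]$, and each $f_j$ is a nonnegative member of a Gaussian RKHS ball, truncated to $(0,z)$.

*Proof.* Take $w_l=\mathbf 1\{l<z/\delta+1\}$, which gives the supremum norm. The ball is bounded in $C^2[0,z]$, so $\log\mathcal N(u)\le Cu^{-1/2}$ (Kolmogorov and Tikhomirov, 1959). A small multiple of a kernel section provides $h^\circ$. ∎

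**Example 2.** Assumption 2 holds for a single candidate with $\mu>0$ whose triggering functions are continuous, nonnegative, not all zero, and dominated by a bounded, decreasing, integrable function. No truncation is needed.

*Proof.* For $l\ge1$, take $w_l$ proportional to the dominating function at $(l-1)\delta$. ∎

### 3.1 The Objective Function and Its Generalization Error

Let $T$ be a multiple of $\delta$. The update times are the events and the multiples of $\delta$, and $\hat t$ is the first update time at or after $t$. The objective of Yang et al. (2018) is

$$L(h)=\int_0^T\lambda^h(\hat t)\,dt-\sum_{\tau\in N_i,\ \tau\le T}\log\lambda^h(\tau).\tag{6}$$

All our statements and proofs also apply with $\hat t=t$, which gives the exact negative log-likelihood. Define

$$G(h)=\frac{\mathbb EL(h)-L(h)}{T},\qquad\sigma^2=\sigma_T^2=\sup_{h\in\mathcal F}\frac{\operatorname{Var}L(h)}{T}.$$

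A positive $G(h)$ means that the training loss is too optimistic.

**Proposition 1.** *Under Assumptions 1 and 2, $c\le\sigma^2\le C$ for all large $T$.*

Let $\Omega_\kappa$ be the event that $N((t-1,t])\le\kappa$ for all $t\le T$.

**Assumption 3.** The bound $\kappa=\kappa_T\in(0,\infty]$ satisfies $\kappa/\log T\to\infty$. We put $\bar\kappa=\min(\kappa,T)$.

By Lemma 2 below, $\mathbb P(\Omega_{\bar\kappa})\to1$. Taking $\kappa=\infty$ imposes no restriction. Assumptions 1–3 are in force from now on.

## 4 Bursts in Multivariate Hawkes Processes

A burst of $m$ events at rate $r$ lowers the loss by about $m\log r$. In a Poisson process, the negative log-probability of such a burst is also about $m\log r$. Excitation makes the burst much cheaper.

### 4.1 The Cost of an Event

Draw an edge $j\to l$ when $A_{l,j}>0$, with loops allowed.

**Definition 1.** The *depth* $d$ is the supremum of the number of edges in a directed walk ending at $i$. Thus $d=\infty$ exactly when $i$ lies on, or can be reached from, a cycle. Put $J(v)=\sum_j\varphi(v_j,(Av)_j)$. For $d\ge1$, define

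$$\theta=\begin{cases}\log_{(d+1)}\bar\kappa,&d<\infty,\\ \min\{J(v):v\ge0,\ v_i=1\},&d=\infty,\end{cases}\qquad\qquad s_*=\frac{\theta}{\log\bar\kappa}.\tag{7}$$

Since $Av\ne v$ for $v\ne0$, lower semicontinuity and homogeneity give $J(v)\ge c\|v\|_1$. If $d=\infty$, then $J$ is finite at the indicator of a cycle together with a path from it to $i$. The minimum is therefore finite, positive and attained. For $p=1$ and $A=\rho$, it equals $\rho-1-\log\rho$.

For every $d\ge1$ we eventually have $c\le\theta\le\log\log\bar\kappa$, so $s_*\to0$.

### 4.2 Construction of the Burst

Let $d\ge1$ and $cT/\log^2\bar\kappa\le m\le T$. Put $r=\bar\kappa/\log^4\bar\kappa$ and $\Delta=m/r$. Then $\Delta\ge c\log^2\bar\kappa$ and $\Delta=o(m)$. Choose relative rates $v_j$ as follows.

- If $d=\infty$, take a minimizer $v^*$ in (7) and set $v_j=\max(v_j^*,\log^{-2}r)$.
- If $d<\infty$, take a path $j_d\to\dots\to j_0=i$. Set $v_i=1$, set $v_{j_l}=1/\log_{(d+1-l)}r$ for $1\le l\le d$, and set $v_j=\log^{-2}r$ elsewhere.

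Let $\mathbb P'$ be the law of the events $N'$ when immigration stops at time $\Delta$. Under the *burst law* $Q$, the coordinates of $N'$ on $(0,\Delta]$ are independent Poisson processes of rates $rv_j$. After $\Delta$, the process evolves as under $\mathbb P'$.

For $h\in\mathcal F$, define

$$h^+=h+\frac{h^\circ-h}{\log\bar\kappa}\in\mathcal F,\qquad B_h(N')=\sum_{\tau\in N_i',\ \tau\le T}\log\frac{\lambda^h(\tau;N')}{\mu_{\min}},$$

where $\lambda^h(\cdot\,;N')$ is computed from $N'$ alone.

**Proposition 2.** *The burst has the following properties, for each fixed $\alpha\in(0,1)$.*

1. $\mathrm{KL}(Q\|\mathbb P')\le(1+o(1))\theta m$.
2. *The total size satisfies* $\mathbb E_Q|N'|\le Cm$, *and* $Q(N'\in\Omega_{\bar\kappa/2})\to1$.
3. $Q\big(\inf_hB_{h^+}(N')\ge(1-\alpha)m\log\bar\kappa\big)\to1$.
4. $(\mathbb P\otimes\mathbb P')(N+N'\in E)\le e^{C_\alpha\Delta}\,\mathbb P(N\in E)^{1-\alpha}$ *for every measurable $E$.*

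## 5 Theoretical Properties

### 5.1 Generalization Error Bounds

Our main result shows that the best combination of this burst with a Gaussian fluctuation gives the exact exponent.

**Theorem 1.** *Let $\epsilon=\epsilon_T$ be bounded, with $\epsilon\sqrt T\to\infty$.*

*(a) If $d\ge1$, then*

$$-\log\mathbb P\Big(\sup_{h\in\mathcal F}G(h)\ge\epsilon\ \Big|\ \Omega_\kappa\Big)\sim\begin{cases}\dfrac{T\epsilon^2}{2\sigma^2},&\epsilon\le\sigma^2s_*,\\[2mm] T\Big(s_*\epsilon-\dfrac{\sigma^2s_*^2}{2}\Big),&\epsilon>\sigma^2s_*.\end{cases}$$

*(b) If $\epsilon\to0$, then for every $d$,*

$$-\log\mathbb P\Big(\inf_{h\in\mathcal F}G(h)\le-\epsilon\ \Big|\ \Omega_\kappa\Big)\sim\frac{T\epsilon^2}{2\sigma^2}.$$

*When $d=0$, the same holds for the event $\{\sup_hG(h)\ge\epsilon\}$.*

With feedback and $\kappa=\infty$, the Gaussian range for optimistic errors thus ends at $\epsilon=\sigma^2\theta/\log T$.

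**Corollary 1.** *Fix $\epsilon>0$. For every $d$ and all large $T$, $\mathbb P(\inf_hG(h)\le-\epsilon)\le e^{-c_\epsilon T}$. If $d=0$, such a bound also holds for $\mathbb P(\sup_h|G(h)|\ge\epsilon)$. If $d\ge1$, then*

$$-\log\mathbb P\Big(\sup_h|G(h)|\ge\epsilon\ \Big|\ \Omega_\kappa\Big)\sim\epsilon s_*T.$$

Taking $\kappa=\infty$ gives the table in Section 1.3. The exponent $\epsilon s_*T$ does not depend on the class, the discretization, the truncation window or the base intensities. It depends on the true triggering functions only through $A$.

**Example 3.** Let $p=1$ and $f^*(t)=e^{-2t}$. An error of fixed size $\epsilon$ has probability

$$\exp\Big(-\big(\log2-\tfrac12+o(1)\big)\frac{\epsilon T}{\log T}\Big),$$

both for the likelihood at the true parameter and uniformly over the class of Example 1. Conditioning on $\Omega_\kappa$ with $\kappa=\log^2T$ replaces the denominator by $2\log\log T$.

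### 5.2 Conditional Bounds and Fitted Models

Yang et al. (2018) condition on the number of update times, which is almost surely $T/\delta+N(T)$. This does not restore exponential concentration.

**Theorem 2.** *Let $d\ge1$, fix $\epsilon>0$, and let $n=n_T$ be integers with $|n-\mathbb EN(T)|\le T/\log T$. Put $G_n(h)=(\mathbb E[L(h)\mid N(T)=n]-L(h))/T$. Then*

$$-\log\mathbb P\Big(\sup_h|G_n(h)|\ge\epsilon\ \Big|\ N(T)=n,\ \Omega_\kappa\Big)\sim\epsilon s_*T.$$

Nor does it help to evaluate the error only at a regularized estimate.

**Corollary 2.** *Let $d\ge1$, and let $\mathrm{pen}$ be a bounded convex function on $\mathcal F$. Let $\hat h$ be a measurable minimizer of $L(h)/T+\mathrm{pen}(h)$, up to a deterministic $o(1)$ error. For fixed $\epsilon>0$,*

$$-\log\mathbb P\big(G(\hat h)\ge\epsilon\mid\Omega_\kappa\big)\sim\epsilon s_*T.$$

## 6 Conclusion and Discussions

We determined the tail exponent of the generalization error for every dimension that receives excitation. For fixed $\epsilon$ it is $o(T)$, so the bounded increment assumption of Yang et al. (2018) cannot be removed from their statement. For $\log T\ll\kappa\le T$, on the other hand, their factor $\kappa^{-9}$ improves to $1/\log\kappa$, and this is optimal under feedback.

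The results are asymptotic for a fixed network. They do not cover $\kappa=O(\log T)$, and for $d=0$ and fixed $\epsilon$ we give no exact constant. Corollary 2 concerns minimizers of the objective. For the iterates of an online algorithm that stays in $\mathcal F$, we assert only the upper bounds on the error probability.

## References

- Bordenave, C. and Torrisi, G. L. (2007). Large deviations of Poisson cluster processes. *Stochastic Models* 23.
- Brosset, F., Klein, T., Lagnoux, A. and Petit, P. (2020). Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.
- Costa, M., Graham, C., Marsalle, L. and Tran, V. C. (2020). Renewal in Hawkes processes with self-excitation and inhibition. *Adv. Appl. Probab.* 52.
- Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I. Springer.
- Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
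- Gao, F. and Zhu, L. (2021). Precise deviations for Hawkes processes. *Bernoulli* 27.
- Georgii, H.-O. and Küneth, T. (1997). Stochastic comparison of point random fields. *J. Appl. Probab.* 34.
- Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* 21.
- Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.
- Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.
- Houdré, C. and Privault, N. (2002). Concentration and deviation inequalities in infinite dimensions via covariance representations. *Bernoulli* 8.
- Klein, T., Lagnoux, A. and Petit, P. (2020). Large deviation results for triangular arrays of semiexponential random variables. arXiv:2010.09276.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
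- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Leblanc, T. (2025). Exponential tail estimates for multitype Poisson branching processes and application to Hawkes processes. arXiv:2507.08462.
- Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I and II. *Theory Probab. Appl.* 14.
- Reynaud-Bouret, P. and Roy, E. (2007). Some non asymptotic tail estimates for Hawkes processes. *Bull. Belg. Math. Soc. Simon Stevin* 13.
- Wang, Y. and Zhu, L. (2026). Moderate deviations for nonlinear Hawkes processes. arXiv:2609.10203.
- Yang, Y., Etesami, J., He, N. and Kiyavash, N. (2018). Nonparametric Hawkes processes: online estimation and generalization bounds. arXiv:1801.08273.
- Zhu, L. (2013). Moderate deviations for Hawkes processes. *Statist. Probab. Lett.* 83.

## Appendix A: Estimates on the Space of Clusters

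**General settings for the proofs.** Divide $(0,T]$ into cells $I_k=((k-1)\delta,k\delta]$. Put

$$n_k=N_i(I_k),\qquad Y_k=1+\sum_{l=1}^kw_{k-l}N(I_l).$$

Then $n_k\le Y_k$, and $|\lambda^h|\le\|h\|Y_k$ on $I_k$, also for signed $h$. For an event $x$, let $w_{k,x}=D_xY_k$. This number is deterministic, equals one if $x$ falls in $I_k$, and satisfies $\sum_kw_{k,x}\le\bar w:=\sum_lw_l$.

**Lemma 1.** *There is $c_0>0$ with $\mathbb E_je^{3c_0|\gamma|}<\infty$ for all $j$. If $d\ge1$ and $\alpha\in(0,1)$, then for large $T$,*

$$\mathbb E_je^{(1-\alpha)\theta|\gamma|_i}\le\Phi:=\exp\big((\log\bar\kappa)^{1-\alpha/2}\big).$$

*Proof.* Generate the cluster in breadth-first order, using one sequence of independent offspring vectors for each type. If its vector of type counts is $q$, then the first $q_l$ vectors of the sequences, summed over $l$, add up to $q-e_j$. For fixed $q$, this sum has independent Poisson coordinates with means $(Aq)_l$. Since $x!\ge(x/e)^x$, the probability of the count vector $q$ is at most

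$$\exp\Big(-\sum_l\varphi\big(q_l-\mathbf 1\{l=j\},(Aq)_l\big)\Big).$$

Take $b=0$, or take $0\le b<\theta$ when $d=\infty$. Then $J(v)-bv_i$ has a positive minimum on the unit simplex. By homogeneity, compactness and lower semicontinuity, the last display times $e^{bq_i}$ is at most $e^{-c\|q\|_1}$ for large $\|q\|_1$. Summing over $q$ proves the first claim and the case $d=\infty$.

Let $1\le d<\infty$ and $b\ge0$. The numbers $u_j=\log\mathbb E_je^{b|\gamma|_i}$ satisfy

$$u_j=b\mathbf 1\{j=i\}+\sum_lA_{l,j}(e^{u_l}-1).$$

Here $u_i=b$, and $u_j=0$ if $j\ne i$ cannot reach $i$. Induction on the longest path from $j$ to $i$ gives $e^{u_j}\le\exp_{(d+1)}(b+C)$.

For $b=(1-\alpha)\theta$, eventually $b+C\le(1-\alpha/2)\log_{(d+1)}\bar\kappa$. Also $\exp_{(d-1)}(ty)\le t\exp_{(d-1)}(y)$ for fixed $t\in(0,1)$ and large $y$. Hence $\exp_{(d-1)}(b+C)\le(1-\alpha/2)\log\log\bar\kappa$. Exponentiating twice finishes the proof. ∎

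For $a\in[0,c_0]$, let $\tilde{\mathbb P}$ be the Poisson law with intensity $e^{a|\gamma|}\nu(d\gamma)$. The choice $a=0$ gives $\mathbb P$. Put $c_1=c_0/(2\bar w)$.

**Lemma 2.** *Uniformly in $a$, for every set $S$ of cells and every $u>0$,*

$$\log\tilde{\mathbb E}\exp\Big(2c_1\sum_{k\in S}Y_k\Big)\le C|S|,\qquad\tilde{\mathbb P}(\Omega_u^c)\le CTe^{-c_0u/2}.\tag{8}$$

*If $F$ is bounded with $|D_\gamma F|\le a|\gamma|$, and $W\ge0$ is increasing, then*

$$\mathbb E[e^FW]\le\mathbb E[e^F]\ \tilde{\mathbb E}[W].\tag{9}$$

*Proof.* For $0\le g\le c_0$, the Poisson exponential formula, the bound $e^y-1\le ye^y$ and (2) give

$$\log\tilde{\mathbb E}\exp\Big(\sum_{\tau\in N}g(\tau)\Big)\le\|g\|_1\sum_j\mu_j^*\,\mathbb E_j\big[|\gamma|e^{2c_0|\gamma|}\big].\tag{10}$$

The first bound in (8) follows with $g(x)=2c_1\sum_{k\in S}w_{k,x}$. On $\Omega_u^c$, some interval $(l-1,l]$ with integer $1\le l\le\lceil T\rceil$ contains more than $u/2$ events. Markov's inequality and (10) give the second bound.

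The density of $\tilde{\mathbb P}$ is proportional to $e^{a|N|}$, where $|N|$ counts the events of all clusters. The functional $e^{F-a|N|}$ is bounded and decreasing. Harris–FKG under $\tilde{\mathbb P}$ gives

$$\tilde{\mathbb E}[e^{F-a|N|}W]\le\tilde{\mathbb E}[e^{F-a|N|}]\,\tilde{\mathbb E}[W]$$

for bounded $W$, and monotone convergence removes the boundedness. Multiplying by $\mathbb Ee^{a|N|}$ gives (9). ∎

**Lemma 3.** *Let $Z$ be a bounded function of the events with*

$$|D_xZ|\le\Lambda,\qquad|D_xD_yZ|\le\Lambda\sum_kw_{k,x}w_{k,y}.\tag{11}$$

*Put $\psi(s)=\log\mathbb Ee^{s\bar Z}$. If $|s|\Lambda\le c_0$, then*

$$|\psi'(s)-s\operatorname{Var}Z|\le Cs^2\Lambda^3T,\qquad\big|\psi(s)-\tfrac12s^2\operatorname{Var}Z\big|\le C|s|^3\Lambda^3T.$$

*Proof.* Let $\mathbb E^{(s)}$ denote expectation under the law with density proportional to $e^{sZ}$. By (3), every bounded $F$ satisfies

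$$\mathbb E^{(s)}F-\mathbb EF=\mathbb E^{(s)}\int(e^{sD_\gamma Z}-1)\,\Pi D_\gamma F\,\nu(d\gamma).\tag{12}$$

We have $|D_\gamma Z|\le\Lambda|\gamma|$ and $\int|\gamma|^3e^{c_0|\gamma|}d\nu\le CT$. Taking $F=Z$ therefore gives

$$\psi'(s)=s\,\mathbb E^{(s)}\Gamma+O(s^2\Lambda^3T),\qquad\Gamma=\int D_\gamma Z\ \Pi D_\gamma Z\ \nu(d\gamma).$$

The functional $\Gamma$ is bounded, and $\mathbb E\Gamma=\operatorname{Var}Z$ by (3). Telescoping (11) and applying (2),

$$|D_{\gamma'}\Gamma|\le2\Lambda^2\sum_{y\in\gamma'}\sum_kw_{k,y}\int|\gamma|\sum_{x\in\gamma}w_{k,x}\,\nu(d\gamma)\le C\Lambda^2|\gamma'|.$$

Now (12) with $F=\Gamma$ gives $|\mathbb E^{(s)}\Gamma-\operatorname{Var}Z|\le C|s|\Lambda^3T$. This proves the first estimate, and integration gives the second. ∎

## Appendix B: Decomposition of the Loss and Proof of Proposition 1

Write $X_h=-L(h)=\sum_kX_{k,h}$, where

$$X_{k,h}=\sum_{\tau\in N_i\cap I_k}\log\lambda^h(\tau)-\int_{I_k}\lambda^h(\hat t)\,dt.$$

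Thus $\bar X_h=TG(h)$. Since $n\log y\le n\log n+y$,

$$-CY_k\le X_{k,h}\le n_k\log n_k+CY_k.\tag{13}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $K\ge1$, put

$$Z_h=\sum_kX_{k,h}\,\chi(Y_k/K).$$

**Step 1: Bounding differences.** Let $g_k$ be either $X_{k,h}$ or $(X_{k,h}-X_{k,h'})/\|h-h'\|$. We claim that, uniformly over distinct $h,h'\in\mathcal F$,

$$|g_k|\le CY_k^2,\qquad|D_xg_k|\le Cw_{k,x}Y_k^2,\qquad|D_xD_yg_k|\le Cw_{k,x}w_{k,y}Y_k^2.\tag{14}$$

For the second choice of $g_k$, write

$$\log\lambda^h-\log\lambda^{h'}=\int_0^1\frac{\lambda^{h-h'}}{\lambda^{h'+u(h-h')}}\,du.$$

The first bound in (14) is then immediate. Events after $I_k$ have no effect on $g_k$.

If $x$ and $y$ precede $I_k$, add them with fractional masses in $[0,1]$. The update times in $I_k$ do not change. Each $\lambda^b$ is affine in the two masses, with slopes at most $\|b\|w_{k,x}$ and $\|b\|w_{k,y}$ in absolute value. There are at most $Y_k$ logarithms or ratios, and all denominators are at least $\mu_{\min}$. Differentiating once or twice in the masses proves (14) in this case.

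If $x$ lies in $I_k$, then $w_{k,x}=1$. We bound $D_xg_k$ and $D_xD_yg_k$ by the triangle inequality in $x$, using the bounds of lower order and the fact that an added event at most doubles $Y_k$. The case of $y$ in $I_k$ is symmetric.

The first and second differences of $\chi(Y_k/K)$ are at most $Cw_{k,x}$ and $Cw_{k,x}w_{k,y}$. By the product rule, $g_k\chi(Y_k/K)$ also satisfies (14). This product and its differences vanish when $Y_k\ge2K$. Consequently,

$$Z_h\ \text{ and }\ \frac{Z_h-Z_{h'}}{\|h-h'\|}\ \text{ are bounded and satisfy (11) with }\Lambda=CK^2.\tag{15}$$

The first difference of $g_k(1-\chi(Y_k/K))$ vanishes unless $Y_k+1>K$. It is therefore at most $Cw_{k,x}Y_k^3/K$ in absolute value.

**Step 2: Upper bounds on variances.** If $|D_xF|\le\sum_kw_{k,x}Y_k^3$, then

$$|D_\gamma F|\le\sum_{x\in\gamma}\sum_kw_{k,x}(Y_k+|\gamma|)^3.$$

By (8), $\mathbb E(D_\gamma F)^2\le C|\gamma|^8$, so the Poincaré inequality gives $\operatorname{Var}F\le CT$. Together with Step 1, this yields

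$$\begin{gathered}\operatorname{Var}X_h\le CT,\qquad\operatorname{Var}(X_h-Z_h)\le CT/K^2,\\ \operatorname{Var}(X_h-X_{h'})+\operatorname{Var}(Z_h-Z_{h'})\le CT\|h-h'\|^2.\end{gathered}\tag{16}$$

**Step 3: Inserting events.** For finite configurations $N$ and $N'$,

$$X_h(N+N')\ge X_h(N)+B_h(N')-C|N'|-C\sum_{k:\,N'(I_k)>0}Y_k(N).\tag{17}$$

Indeed, the old logarithmic terms cannot decrease, and the new ones sum to at least $B_h(N')-C|N'|$. In a cell without new events, the update times are unchanged, so the integral grows by at most $C(Y_k(N+N')-Y_k(N))$. In any other cell it grows by at most $CY_k(N+N')$. Finally, $\sum_k(Y_k(N+N')-Y_k(N))\le\bar w|N'|$.

**Step 4: The lower bound on the variance.** Take $\lfloor T/z_2\rfloor$ disjoint blocks of length $z_2$, and let $\xi_l$ be the childless immigrants in block $l$. These Poisson processes are independent of each other and of all remaining clusters. By orthogonality,

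$$\operatorname{Var}X_{h^\circ}\ge\sum_l\operatorname{Var}\mathbb E[X_{h^\circ}\mid\xi_l].$$

Put $b=(z_2-z_1)/2$, and measure time from the start of the block. Consider the event that $\xi_l$ consists of $q$ events of type $j^\circ$ in $(0,b)$ and $q$ events of type $i$ in $(z_1+b,z_2)$. On this event, (17) and (8) show that $\mathbb E[X_{h^\circ}\mid\xi_l]$ exceeds its value at $\xi_l=\varnothing$ by at least $q\log(cq)-Cq$.

Fix $q$ so that this is at least one. Both this event and $\{\xi_l=\varnothing\}$ have positive probabilities independent of $l$ and $T$. Each summand is thus at least $c$, which proves Proposition 1. ∎

## Appendix C: Proof of Proposition 2

**Step 1: The divergence.** The conditional laws after $\Delta$ agree, so the divergence is given by (5). For $t\le\Delta$, we have $\mathbb E_Q\lambda_j^*(t)\le\mu_j^*+r(Av)_j$. Hence

$$\frac1r\,\mathbb E_Q\varphi(rv_j,\lambda_j^*(t))\le v_j\,\mathbb E_Q\log\frac{rv_j}{\lambda_j^*(t)}-v_j+(Av)_j+\frac Cr.\tag{18}$$

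Since $\lambda_j^*\ge\mu_j^*$, the logarithm is always at most $\log r+C$. We call this the crude bound.

Fix $\alpha>0$, and choose $R$ with $\int_0^R\min(f^*_{j,l},R)\ge e^{-\alpha}A_{j,l}$ for all $j,l$. Suppose that $(Av)_j>0$, so that $(Av)_j\ge c\log^{-2}r$. For $R\le t\le\Delta$, the intensity $\lambda_j^*(t)$ dominates the Poisson sum formed with these truncated functions. That sum has mean at least $e^{-\alpha}r(Av)_j$ and variance at most $R$ times its mean.

By Chebyshev's inequality, $\lambda_j^*(t)\ge e^{-2\alpha}r(Av)_j$ outside an event of probability $O(\log^2r/r)$. Using the crude bound on that event gives, for large $T$,

$$\mathbb E_Q\log\frac{rv_j}{\lambda_j^*(t)}\le\log\frac{v_j}{(Av)_j}+3\alpha.\tag{19}$$

The times $t<R$ contribute $O(r\log r)=o(m)$ to (5). For the other times we distinguish two cases.

- If $d=\infty$, use (19) where $v_j^*>0$ and the crude bound elsewhere. The sum of (18) over $j$ is at most $J(v^*)+3\alpha\|v^*\|_1+o(1)$.
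- If $d<\infty$, use (19) for $j_0,\dots,j_{d-1}$, with $(Av)_{j_l}\ge cv_{j_{l+1}}$. The term $j_0$ is at most $\log_{(d+1)}r+C$. For $1\le l<d$ we have $v_{j_l}\log(1/v_{j_{l+1}})=1$, so these terms are bounded. All other terms are bounded by the crude bound, since there $v_j\le1/\log r$. The sum is at most $\theta+C$, and $\theta\to\infty$.

Multiplying by $r\Delta=m$ and letting $\alpha\to0$ proves part 1.

**Step 2: The size.** Under $Q$, the configuration $N'$ can be realized inside a cluster process with immigration rates $rv_j$ on $(0,\Delta]$: delete all children born by time $\Delta$, together with their descendants. Thus $\mathbb E_Q|N'|\le Cm$. Applying (10) with these immigration rates gives

$$Q(N'\notin\Omega_{\bar\kappa/2})\le CT\exp(Cr-c_0\bar\kappa/4)\to0.$$

**Step 3: The gain.** Call a type $i$ event $\tau\in(z_2,\Delta]$ *good* if $(\tau-z_2,\tau-z_1)$ contains at least $rv_{j^\circ}(z_2-z_1)/2$ events of type $j^\circ$. By independence of Poisson increments and Chebyshev's inequality, the expected number of other type $i$ events in $(0,\Delta]$ is at most

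$$rz_2+Cm\log^2r/r=o(m).$$

The total number of type $i$ events in $(0,\Delta]$ is Poisson with mean $m$. Hence the number of good events, divided by $m$, tends to one in probability.

At a good event, $\lambda^{h^+}\ge cr/\log^3\bar\kappa=\bar\kappa^{1-o(1)}$ for every $h$. All terms of $B_{h^+}$ are nonnegative, so part 3 follows.

**Step 4: Superposition.** Under $\mathbb P\otimes\mathbb P'$, the combined clusters form a Poisson process whose immigration rates are doubled on $(0,\Delta]$. Its density with respect to $\mathbb P$ is at most $2^M$, where $M$ counts the immigrants in that interval. Under $\mathbb P$, the variable $M$ is Poisson with mean $\Delta\sum_j\mu_j^*$. Thus $(\mathbb E2^{M/\alpha})^\alpha\le e^{C_\alpha\Delta}$, and Hölder's inequality gives part 4. ∎

## Appendix D: Proof of Theorem 1

**General settings for the proof.** Put $s=\min(\epsilon/\sigma^2,s_*)$ in part (a), and $s=\epsilon/\sigma^2$ in part (b). The claimed exponent is

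$$\mathcal R=T(s\epsilon-\sigma^2s^2/2).$$

By Proposition 1,

$$s\to0,\qquad s^2T\to\infty,\qquad cs^2T\le s\epsilon T/2\le\mathcal R=o(T).$$

Take $K=s^{-1/10}$, so that $s\Lambda^3\to0$ in (15). Every use of $\tilde{\mathbb P}$ below has $a=O(s\Lambda)\to0$.

By (8), $\mathbb P(\Omega_{\bar\kappa})\to1$ and $\mathbb P(\Omega_T^c)\le e^{-cT}$. It therefore suffices to estimate the probability of each event in the theorem intersected with $\Omega_{\bar\kappa}$.

**Outline of the proof.** Step 1 shows that $Z_h$ has Gaussian exponential moments, uniformly over $\mathcal F$. Step 2 controls the crowded cells, and Step 3 combines the two estimates through (9). Steps 4 and 5 prove the lower bounds.

**Step 1: The bounded part.** By Lemma 3, (15) and (16), for each fixed real $u$ and uniformly in $h$,

$$\log\mathbb Ee^{us\bar Z_h}=\tfrac12u^2s^2\operatorname{Var}X_h+o(s^2T).\tag{20}$$

We extend this by chaining. Let $\mathcal F_l\subset\mathcal F$ be a smallest $2^{-l}$-net, and let $\pi_lh$ be a nearest point to $h$ in it. For fixed $l_0\ge1$,

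$$\bar Z_h=\bar Z_{\pi_{l_0}h}+\sum_{l>l_0}(\bar Z_{\pi_lh}-\bar Z_{\pi_{l-1}h}).$$

Each functional $2^l(Z_{\pi_lh}-Z_{\pi_{l-1}h})$ has variance at most $CT$ and satisfies (11) with $3\Lambda$. Apply Hölder's inequality with weights $1-2^{-l_0}$ and $2^{-l}$, $l>l_0$. Then bound each maximum by a sum and use Lemma 3. This gives

$$\log\mathbb E\sup_he^{us\bar Z_h}\le\log|\mathcal F_{l_0}|+\frac{u^2s^2\sigma^2T}{2(1-2^{-l_0})}+\sum_{l>l_0}2^{-l}\big(2\log|\mathcal F_l|+Cu^2s^2T\big)+o(s^2T).$$

The series $\sum_l2^{-l}\log|\mathcal F_l|$ converges by Assumption 2. Letting $T\to\infty$ and then $l_0\to\infty$, we obtain

$$\log\mathbb E\sup_he^{us\bar Z_h}\le\tfrac12u^2s^2\sigma^2T+o(s^2T).\tag{21}$$

**Step 2: The crowded cells.** Fix $\alpha\in(0,1/4)$, and put $\beta=\alpha c_1/2$ and $K'=e^{\beta/s}$. Define the increasing functionals

$$\begin{aligned}H&=\sum_k(n_k\log n_k+CY_k)\mathbf 1\{Y_k>K\},&H_1&=\sum_kY_k\mathbf 1\{Y_k>K\},\\ H_2&=\sum_kn_k\log n_k\,\mathbf 1\{n_k>K'\},&H_3&=\sum_kn_k\mathbf 1\{n_k>K'\}.\end{aligned}$$

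By (8), both $\mathbb EH$ and $\tilde{\mathbb E}H$ are at most $CTe^{-c_1K}=o(sT)$. So (13) gives, uniformly in $h$,

$$-CH_1-o(sT)\le\bar X_h-\bar Z_h\le H+o(sT).\tag{22}$$

If $n_k\le K'$, then $sn_k\log n_k\le\beta Y_k$. Hence, for large $T$,

$$sH\le2\beta H_1+sH_2.\tag{23}$$

For $S=\{k:Y_k>K\}$, we have $c_1H_1\le\sum_{k\in S}(2c_1Y_k-c_1K)$. Summing over all possible sets $S$ and using (8),

$$\log\tilde{\mathbb E}e^{c_1H_1}\le\frac T\delta\log(1+e^{C-c_1K})=o(s^2T).\tag{24}$$

Now consider part (a). Let $S$ be a fixed set of cells and $b=(1-2\alpha)\theta$. If a cluster has $q$ type $i$ events in these cells, then $e^{bq}-1\le qe^{b|\gamma|_i}$. The exponential formula and (2) give

$$\log\tilde{\mathbb E}\exp\Big(b\sum_{k\in S}n_k\Big)\le\delta|S|\sum_j\mu_j^*\,\mathbb E_j\big[|\gamma|e^{b|\gamma|_i+a|\gamma|}\big]\le C_\alpha\Phi|S|.$$

The last step uses Lemma 1, Hölder's inequality with exponent $(1-\alpha)/(1-2\alpha)$, and $a\to0$.

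Since $s\le s_*$, we have $\log K'\ge\beta\log\bar\kappa/\log\log\bar\kappa$, and therefore $\Phi=o(K')$. When $n_k>K'$, we also have $(1-3\alpha)\theta n_k\le bn_k-\alpha\theta K'$. Summing over $S$ again,

$$\log\tilde{\mathbb E}e^{(1-3\alpha)\theta H_3}\le\frac T\delta\log\big(1+e^{C_\alpha\Phi-\alpha\theta K'}\big)=o(s^2T).\tag{25}$$

**Step 3: The upper bounds.** In part (a), on $\Omega_{\bar\kappa}$ we have $sH_2\le s(\log\bar\kappa)H_3\le\theta H_3$. Put $u=1-4\alpha$ and

$$W=\exp\big(u(2\beta H_1+\theta H_3)\big).$$

Apply Hölder's inequality with the conjugate exponents $(1-3\alpha)/\alpha$ and $(1-3\alpha)/u$. By (24) and (25), $\log\tilde{\mathbb E}W=o(s^2T)$.

The functional $F=us\sup_h\bar Z_h$ satisfies $|D_\gamma F|\le s\Lambda|\gamma|$. Using (22), (23), (9) and (21) in turn,

$$\begin{aligned}\mathbb P\Big(\sup_h\bar X_h\ge\epsilon T,\ \Omega_{\bar\kappa}\Big)&\le e^{-us\epsilon T+o(s^2T)}\,\mathbb E[e^FW]\\&\le\exp\Big(-us\epsilon T+\tfrac12u^2s^2\sigma^2T+o(s^2T)\Big).\end{aligned}$$

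Letting $\alpha\to0$ gives the upper bound in (a).

For the lower tail in (b), repeat the argument with $F=s\sup_h(-\bar Z_h)$ and $W=e^{CsH_1}$. This needs only (21), (22) and (24).

For the upper tail when $d=0$, all type $i$ events are immigrants. Under $\tilde{\mathbb P}$, the $n_k$ are then independent Poisson variables with bounded means, so

$$\log\tilde{\mathbb E}e^{H_2/2}\le\frac T\delta\sum_{q>K'}\frac{C^qq^{q/2}}{q!}=o(s^2T).$$

By Cauchy–Schwarz and (24), the argument applies with $F=s\sup_h\bar Z_h$ and $W=e^{2\beta H_1+sH_2}$.

**Step 4: The lower bound in the Gaussian range.** Choose $h_T$ with $\operatorname{Var}X_{h_T}\ge\sigma^2T-1$, and put $h=h_T^+$. By (16), $\operatorname{Var}X_h=\sigma^2T+o(T)$. For fixed $u$, let $P_u$ be the law with density proportional to $e^{usZ_h}$. Lemma 3 gives

$$\mathrm{KL}(P_u\|\mathbb P)=us\,\psi'(us)-\psi(us)=\tfrac12u^2s^2\sigma^2T+o(s^2T).\tag{26}$$

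For fixed $b>0$, Chernoff's inequality and (20) at $u$ and $u\pm b$ give

$$P_u\big(|\bar Z_h-us\sigma^2T|\ge bs\sigma^2T\big)\le2\exp\big(-\tfrac12b^2s^2\sigma^2T+o(s^2T)\big)\to0.$$

By (9), the expectation of a nonnegative increasing functional under $P_u$ is at most its expectation under $\tilde{\mathbb P}$. Apply this to $H$, to $\mathbf 1_{\Omega_{\bar\kappa/2}^c}$ and to $Y_k$. With (22) and (8), we obtain

$$\frac{G(h)}{s}-u\sigma^2\to0\ \text{ in }P_u\text{-probability},\qquad P_u(\Omega_{\bar\kappa/2})\to1,\qquad\mathbb E_{P_u}Y_k\le C.\tag{27}$$

If $s=\epsilon/\sigma^2$, take $u=1+\alpha$ for the upper tail and $u=-(1+\alpha)$ for the lower tail. Then (4), (26) and (27) give the lower bound as $\alpha\to0$. This completes part (b) and the first case of (a).

**Step 5: The lower bound beyond the Gaussian range.** By passing to subsequences, it remains to treat $s=s_*<\epsilon/\sigma^2$. Take the burst with

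$$m=\frac{((1+\alpha)\epsilon-s\sigma^2)T}{\log\bar\kappa}.$$

This choice is admissible, because $m\ge\alpha\epsilon T/\log\bar\kappa\ge c_\alpha T/\log^2\bar\kappa$ and $m=o(\epsilon T)$. Also $m=O(\mathcal R)$, so $\Delta=o(\mathcal R)$.

Draw $(N,N')$ from $P_1\otimes Q$. By independence, (27) and Proposition 2, the two error terms in (17) have expectation $O(m)=o(\epsilon T)$. By (17), (27) and Proposition 2, with probability tending to one,

$$X_h(N+N')-\mathbb EX_h\ge\epsilon T\qquad\text{and}\qquad N+N'\in\Omega_{\bar\kappa}.$$

The divergence of $P_1\otimes Q$ from $\mathbb P\otimes\mathbb P'$ is at most

$$\tfrac12s^2\sigma^2T+\theta m+o(\mathcal R)=\mathcal R+\alpha s\epsilon T+o(\mathcal R)\le(1+2\alpha+o(1))\mathcal R.$$

By (4) and part 4 of Proposition 2,

$$\log\mathbb P\big(G(h)\ge\epsilon,\ \Omega_{\bar\kappa}\big)\ge-\frac{1+2\alpha+o(1)}{1-\alpha}\,\mathcal R.$$

Letting $\alpha\to0$ completes the proof. ∎

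### D.1 Proof of Corollary 1

Put $b_T=-T^{-1}\log\mathbb P(\inf_hG(h)\le-\epsilon)$, and suppose that $b_T\to0$ along a subsequence. Apply Theorem 1(b) with $\kappa=\infty$ and $\epsilon_T=\max(b_T,1/T)^{1/4}$. Since eventually $\epsilon_T<\epsilon$, we get $b_T\ge c\epsilon_T^2$, which is a contradiction.

The same argument handles the upper tail when $d=0$. For $d\ge1$, combine the first claim with Theorem 1(a) and $s_*\to0$. ∎

## Appendix E: Proof of Theorem 2

**Step 1: The cost of prescribing the count.** We show that, for each fixed $C'$ and all integers $n'$ with $|n'-\mathbb EN(T)|\le C'T/\log\bar\kappa$,

$$\mathbb P\big(N(T)=n',\ \Omega_{\bar\kappa/2}\big)\ge\exp(-CT/\log^2\bar\kappa)=e^{-o(s_*T)}.\tag{28}$$

Split $N$ into the childless immigrants and the independent remainder $N''$. The number $M$ of childless immigrants is Poisson with mean proportional to $T$. Also $\operatorname{Var}N''(T)\le\int|\gamma|^2d\nu\le CT$. By Chebyshev's inequality and (8), with probability at least $1/2$,

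$$|N''(T)-\mathbb EN''(T)|\le C\sqrt T\qquad\text{and}\qquad N''\in\Omega_{\bar\kappa/4}.$$

For such $N''$, the value $n'-N''(T)$ is within $O(T/\log\bar\kappa)$ of $\mathbb EM$. By Stirling's formula, $M$ takes this value with probability at least $cT^{-1/2}\exp(-CT/\log^2\bar\kappa)$.

Given this value, the childless immigrants are $O(T)$ independent uniform points. Their counts in unit intervals are binomial with bounded means, so they satisfy $\Omega_{\bar\kappa/4}$ with probability tending to one. This proves (28).

**Step 2: Changing the centering.** By (13) and (8), $\mathbb E\sup_hG(h)^2\le C$. For $\alpha>0$, Cauchy–Schwarz gives

$$\sup_h|G_n(h)-G(h)|\le\mathbb E\Big[\sup_h|G(h)|\ \Big|\ N(T)=n\Big]\le\alpha+\frac{C\,\mathbb P(\sup_h|G(h)|>\alpha)^{1/2}}{\mathbb P(N(T)=n)}.$$

Apply Corollary 1 and (28), both with $\kappa=\infty$. The numerator is at most $e^{-c_\alpha T/\log T}$, and the denominator is at least $e^{-CT/\log^2T}$. Hence $\sup_h|G_n(h)-G(h)|\to0$.

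Dividing the bound of Corollary 1 by (28) now gives the upper bound on the probability in Theorem 2.

**Step 3: The lower bound.** By Step 2, it suffices to prove that, for every fixed $\epsilon>0$ and every deterministic sequence $h_T\in\mathcal F$,

$$\mathbb P\big(G(h_T^+)\ge\epsilon,\ N(T)=n,\ \Omega_{\bar\kappa}\big)\ge\exp\big(-(1+o(1))\epsilon s_*T\big).\tag{29}$$

Take $m=(1+3\alpha)\epsilon T/\log\bar\kappa$. Let $E'$ be the event that

$$B_{h_T^+}(N')\ge(1+2\alpha)\epsilon T,\qquad|N'|\le C_\alpha m,\qquad N'\in\Omega_{\bar\kappa/2}.$$

By Proposition 2 and Markov's inequality, we can choose $C_\alpha$ so that $Q(E')\ge1-\alpha$ for large $T$. Then (4) gives

$$\log\mathbb P'(E')\ge-\frac{1+3\alpha+o(1)}{1-\alpha}\,\epsilon s_*T.$$

Fix $N'\in E'$. By (28), the event $\{N(T)=n-N'(T),\ N\in\Omega_{\bar\kappa/2}\}$ has probability at least $e^{-o(s_*T)}$, uniformly in $N'$. Remove from it two sets of outcomes:

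- those with $\inf_hG(h)\le-\alpha\epsilon$, which have probability at most $e^{-cT}$ by Corollary 1;
- those for which the error terms in (17) total more than $\alpha\epsilon T$, which have probability at most $e^{-cT}$ by (8), since $|N'|=o(T)$.

As $s_*\to0$, the remaining probability is still at least $e^{-o(s_*T)}$. For each remaining $N$, inequality (17) shows that $N+N'$ belongs to the event in (29). Integrate over $E'$ and apply part 4 of Proposition 2, noting that $\Delta=o(s_*T)$. Letting $\alpha\to0$ proves (29). ∎

### E.1 Proof of Corollary 2

The upper bound follows from Corollary 1. For the lower bound, put $\Psi(h)=\mathbb EL(h)/T+\mathrm{pen}(h)$, and let $h_T$ minimize $\Psi$ up to $1/T$. The function $\Psi$ is convex and bounded uniformly in $T$, so $\Psi(h_T^+)\le\inf\Psi+o(1)$.

Since $\hat h$ minimizes $\Psi-G$ up to $o(1)$,

$$G(\hat h)\ge G(h_T^+)+\Psi(\hat h)-\Psi(h_T^+)-o(1)\ge G(h_T^+)-o(1).$$

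Apply (29) with $n=\lfloor\mathbb EN(T)\rfloor$ and $\epsilon+\alpha$ in place of $\epsilon$, and let $\alpha\to0$. ∎
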